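# Masked Mixture Factorization Fits Every Matrix with an Asymptotically Optimal Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Mixture Factorization (MMF) describes each row and column of a matrix by $R$ latent coordinates and $K$ mask shifts. Its known expressivity theorem says that a generic $I\times J$ output has rank $\min\{I,J,KR\}$, but does not say which matrices are outputs. We prove that, for the standard analytic masks, every real $n\times n$ matrix is an exact output once $K+R\ge n/2+179$, $K\ge104$ and $R\ge72$. Almost no matrix is an output when $K+R<n/2$, and classical factorization needs rank $n$. For an arbitrary pattern of observed entries, we show that the budget needed to fit all data is the maximum subgraph density of the pattern, up to a factor $1+\varepsilon$ and an additive term polylogarithmic in its maximum degree.

**Keywords:** Matrix factorization, Masking mechanisms, Expressivity, Matrix completion, Exact interpolation

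## 1 Introduction

Matrix factorization (MF) with budget $B$ stores $B$ numbers per row and per column. Its change-of-basis symmetry makes $B^2$ of these numbers redundant. As a result, MF needs $2n^2$ parameters to represent all $n\times n$ matrices.

Park, Lee, Lee and Kang [14] introduced MMF, which divides the budget as $B=K+R$ between masks and latent coordinates. They proved that its output generically has rank $\min\{I,J,KR\}$, and observed that it reconstructs random matrices better than SVD at equal budget. Rank alone says little about reconstruction, however. An $n\times n$ output can have full rank at $B\approx2\sqrt n$, when all outputs together form a set of dimension $O(n^{3/2})$.

This leaves a question: *what budget does MMF need in order to fit arbitrary data?* Counting parameters gives a lower bound. We show that MMF essentially attains it, over the real numbers and with no exceptional targets.

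Our contributions are the following.

- **Construction.** We reduce exact fitting to a partition problem for the graph of observed entries.
- **Full matrices.** We determine the required budget up to an additive constant for square matrices, and asymptotically for all shapes.
- **Observation patterns.** We extend the asymptotic result to every pattern whose density is large compared with the squared logarithm of its maximum degree.

## 2 Related Work

**Generic rank.** The closest result is Theorem 1 of [14]. It assumes analytic masks that are linearly independent at each latent coordinate, which is called condition (C2) there. Generic rank formulas are also known for Hadamard powers [7]. Dimensions and representability have been studied for Hadamard products of low-rank matrices and tensors [2, 8]. The matrix factors in those products keep the symmetry of MF.

**Matrix completion.** Bernstein, Blekherman and Sinn [5] study the rank that MF needs on a fixed pattern. They bound the rank needed for almost all data by the degeneracy of the pattern (Corollary 4.5). They also show that fitting all data can require twice the generic completion rank (Example 2.10). We use degeneracy orderings of the same kind on small pieces of the pattern.

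**From open sets to all targets.** The usual passage from an open set of representable targets to all targets doubles the model. Examples include ranks with respect to varieties [6] and the memory capacity of smooth networks [12]. Here, doubling would erase the advantage over MF. We use instead the classical fact that a homogeneous map with a regular zero is onto; see [3] for quadratic maps.

**Positioning.** Our work lies in constructing such a zero when there are barely more parameters than equations. Partitioning vertices so that a Jacobian splits over pairs of classes is an idea from rigidity theory [10, 11]. To our knowledge, no earlier result determines the interpolation threshold of MMF.

## 3 Proposed Construction

We call the latent coordinates $r\in[R]$ *channels*. Write $a_{kr}(s)=f_k^U(r;s)$ and $b_{kr}(t)=f_k^V(r;t)$ for the mask functions of [14]. The parameters are $U\in\mathbb R^{I\times R}$, $V\in\mathbb R^{J\times R}$, and shifts $s_i,t_j\in\mathbb R^K$ for each row $i$ and column $j$. The output is

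$$\widehat X_{ij}=\sum_{r=1}^R U_{ir}V_{jr}\,G_r(s_i,t_j),\qquad G_r(s,t)=\sum_{k=1}^K a_{kr}(s_k)\,b_{kr}(t_k).\tag{1}$$

A *pattern* is a set $E\subseteq[I]\times[J]$, viewed as a bipartite graph on the rows and columns. MMF *interpolates* $E$ if every vector in $\mathbb R^E$ equals $\widehat X|_E$ for some parameters.

A *regular zero* of a smooth map is a zero at which the differential is onto. If $\widehat X|_E$ has one, its image contains a neighborhood of $0$. Rescaling $U$ then shows that MMF interpolates $E$. We obtain a regular zero from two ingredients.

1. **Splitting the pattern** (Section 3.1) makes the differential block diagonal, with each block supported on a sparse graph.
2. **Reserving a few masks and channels** (Section 3.2) makes all the blocks surjective at once.

### 3.1 Splitting the Pattern

Partition the vertices into $m$ possibly empty classes. Let $E_{\alpha\beta}$ consist of the entries of $E$ whose row is in class $\alpha$ and whose column is in class $\beta$. The partition is an *$(m,g)$-splitting* if every $E_{\alpha\beta}$ has an orientation with all out-degrees at most $g$.

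Each class receives $g$ *labels*, which are either all channels or all masks. A vertex uses its parameters with the labels of class $\beta$ to control its outgoing edges to class $\beta$.

### 3.2 Reserved Masks and Channels

Using $O(g^2)$ further masks and channels, we obtain a weighted factorization

$$F_{ij}=\sum_{\ell}x_{i\ell}\,y_{j\ell}\,W^{ij}_\ell\tag{2}$$

as a limit of MMF, where $\ell$ runs over all $mg$ labels. The reserved parameters can vary the relevant weights independently on any one sparse block. Surjectivity of a block is an open dense condition, so the same reserved parameters serve all blocks. The overhead is therefore independent of $m$.

## 4 Theoretical Analysis

We first state the interpolation threshold (Section 4.1). We then give results on the dimension of the model and the rank of its outputs (Section 4.2).

### 4.1 Expressivity

**Notation.** For a nonempty pattern $E$, let $\Delta$ be its maximum degree and let

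$$d(E)=\max_{\emptyset\ne H\subseteq E}\frac{|H|}{\nu(H)},$$

where $\nu(H)$ counts the rows and columns that meet $H$. The full pattern has $d=IJ/(I+J)$.

**Theorem 1.** *Assume the following two conditions.*

*(A1) Analytic masks: all $a_{kr}$ and $b_{kr}$ are real-analytic on $\mathbb R$.*

*(A2) Non-degenerate masks: for all $S\subseteq[K]$ and $P\subseteq[R]$ of equal size, $\det[a'_{kr}(s_k)\,b'_{kr}(t_k)]_{k\in S,\,r\in P}$ is not identically zero.*

*There is an absolute constant $C$ such that the following hold for every nonempty pattern $E$ and every $0<\varepsilon\le1$.*

*(a) If $K+R<d(E)$, the data that MMF fits form a null set in $\mathbb R^E$.*

*(b) Let $T=C\varepsilon^{-4}\ln^2(2\Delta)$. MMF interpolates $E$ whenever*

$$\min\{K,R\}\ge T\quad\text{and}\quad K+R\ge(1+\varepsilon)\,d(E)+T.$$

*(c) For the full $I\times J$ pattern, (b) holds with $T=C\varepsilon^{-2}$.*

*(d) If $K\ge104$, $R\ge72$ and $K+R\ge n/2+179$, every real $n\times n$ matrix is an MMF output.*

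*Proof.* See Appendix A. □

For example, if all degrees equal $\Delta$, then $d(E)=|E|/(I+J)=\Delta/2$. As $\Delta\to\infty$, MMF fits all data on $E$ with $(1+o(1))|E|$ parameters, whatever the size of the matrix. For full matrices, optimizing $\varepsilon$ in (c) gives the budget $d+O(d^{2/3})$.

Parts (b)–(d) follow from one explicit criterion.

**Theorem 2.** *Assume (A1) and (A2). Let $g\ge2$ be an integer, and put*

$$K_0=16g^2+18g+4,\qquad R_0=12g^2+12g.$$

*If $E$ has an $(m,g)$-splitting, $K\ge K_0$, $R\ge R_0$, and $K+R\ge mg+K_0+R_0+g-1$, then MMF interpolates $E$.*

*Proof.* See Appendix B. □

The hypotheses cover the four smooth mask families considered in [14].

**Proposition 3.** *Let $a_{kr}(s)=b_{kr}(s)=\frac1Kf\big(\frac kK(r-s)\big)$. Conditions (A1) and (A2) hold for all $K,R$ if $f=\sin$, or if $f$ is nonconstant and real-analytic with $f'\in L^2(\mathbb R)$. The latter case includes the Gaussian, the logistic sigmoid and $\tanh$.*

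*Proof.* See Appendix C. □

Condition (C2) of [14] would not suffice for Theorem 1. The masks $a_{kr}(s)=b_{kr}(s)=e^{ks}$ satisfy (C2), but their outputs are Hadamard products of matrices of ranks at most $K$ and $R$. For $B=K+R\le n$, these form a set of dimension at most $2nB-K^2-R^2\le2nB-B^2/2$. This is less than $n^2$ whenever $B<(2-\sqrt2)n\approx0.586n$.

### 4.2 Dimension and Rank

Below the threshold, all but a bounded number of parameters per row and column still contribute to the dimension of the model. In comparison, MF with budget $B\le n$ has dimension $2nB-B^2$.

**Corollary 4.** *Assume (A1), (A2), $I=J=n$, $K\ge104$ and $R\ge72$. The largest rank of the differential of (1) lies between $\min\{n^2,\,2n(K+R-178)\}$ and $\min\{n^2,\,2n(K+R)\}$.*

For completeness, we also recover the rank formula of [14] for all $K,R$, in a stronger form. The hypothesis below follows from either (C2) or (A2).

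**Proposition 5.** *Assume (A1). Suppose that, for each $r$, each of the lists $(a_{kr})_k$ and $(b_{kr})_k$ has no zero function and at most one constant function. Then, for almost all parameters, every minor of $\widehat X$ of order at most $\min\{I,J,KR\}$ is nonzero.*

*Proofs.* See Appendix C. □

## 5 Conclusion

MMF represents every square matrix with asymptotically half the budget of MF, and this is optimal. On general patterns, its interpolation threshold is governed by subgraph density. These are existence results: the parameters we construct may be large, and we make no claim that training finds them. It remains open whether the logarithm in Theorem 1(b) can be removed, and what the exact threshold is when $K$ or $R$ is small.

## A Proof of Theorem 1

We use Theorem 2 and three standard results.

- *Hakimi's theorem* [9]. For an integer $g$, a graph has an orientation with out-degrees at most $g$ if and only if its density $d$ is at most $g$.
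- *Chernoff's bound.* For $0<\varepsilon\le1$, a sum of independent Bernoulli variables with mean at most $\mu$ exceeds $(1+\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/3}$.
- *The local lemma* [1]. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $N$ others. If $ep(N+1)\le1$, then with positive probability none occurs.

**Part (a).** Choose $H\subseteq E$ with $|H|>(K+R)\nu(H)$. The smooth map $\widehat X|_H$ depends on fewer than $|H|$ variables, so its image is null. Hence the image of $\widehat X|_E$ is null.

**Part (b).** Orient $E$ with out-degrees at most $D=\lceil d(E)\rceil\le\Delta$. Put

$$g=\lceil18\varepsilon^{-2}\ln(2\Delta)\rceil,\qquad m=\lceil(1+\varepsilon)D/g\rceil\le\Delta.$$

Assign the vertices to $m$ classes independently and uniformly. The number of out-neighbors of a given vertex in a given class has mean at most $g/(1+\varepsilon)$. It therefore exceeds $g$ with probability at most $e^{-\varepsilon^2g/6}\le(2\Delta)^{-3}$.

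Call a vertex bad if this happens for some class. This event has probability at most $1/(8\Delta^2)$, and it shares random variables with at most $D(\Delta-1)\le\Delta^2-1$ other such events. The local lemma gives an assignment with no bad vertex, which is an $(m,g)$-splitting. Since $mg\le(1+\varepsilon)d(E)+g+2$ and $K_0+R_0=O(g^2)$, Theorem 2 applies for a suitable $C$.

**Part (c).** Put $g=\lceil1/\varepsilon\rceil+1$ and $m=\lceil d/(g-1)\rceil$. Divide the rows, and also the columns, as evenly as possible among $m$ classes. The function $\varphi(p,q)=pq/(p+q)$ has nonnegative partial derivatives with sum at most $1$. Each block thus has density at most

$$\varphi(I/m+1,J/m+1)\le d/m+1\le g.$$

By Hakimi's theorem this is an $(m,g)$-splitting. Since $mg\le(1+\varepsilon)d+g$, Theorem 2 applies.

**Part (d).** Use $m=\lceil n/4\rceil$ classes, each with at most four rows and four columns. Every block has density at most $g=2$. Here $K_0=104$, $R_0=72$, and $2m+177\le n/2+179$. □

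## B Proof of Theorem 2

We use the fact that a nonzero analytic function on $\mathbb R^N$ vanishes only on a closed null set [13]. We also use the following *ordering principle*. Suppose that edges have nonnegative weights, and that some orientation gives each vertex outgoing weight at most $h/2$. Then every induced subgraph has a vertex of weighted degree at most $h$. Repeatedly placing such a vertex last gives an order in which the *back edges* of each vertex, meaning its edges to earlier vertices, have total weight at most $h$.

**Lemma 6.** *Let $H$ be a pattern with a variable $z_v\in\mathbb R^h$ at each vertex. Suppose each edge $e=ij$ carries $n_e$ functions*

$$w_{e\ell}=\mathrm{const}+\sum_{\kappa=1}^h\varphi_{e\ell\kappa}(z_{i\kappa},z_{j\kappa}),$$

*where each $\varphi_{e\ell\kappa}$ is analytic on $\mathbb R^2$. Suppose that every $n_e\times n_e$ submatrix of $[\partial_1\partial_2\varphi_{e\ell\kappa}(0,0)]_{\ell,\kappa}$ is invertible, and that $H$ has an orientation in which the numbers $n_e$ on the edges leaving any vertex sum to at most $h/2$. Then $(w_{e\ell})$ is a submersion on a dense open set that does not depend on the additive constants.*

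*Proof.* Order the vertices using the weights $n_e$. Fix a vertex $v$, and choose disjoint sets $S_e\subseteq[h]$ of size $n_e$ for its back edges. Let $D_v$ be the Jacobian determinant of the functions on these edges with respect to $z_{v\kappa}$, $\kappa\in\bigcup_eS_e$.

For each back edge $e=vv'$ and each $\kappa\in S_e$, differentiate $D_v$ once with respect to $z_{v'\kappa}$. This variable occurs only in column $\kappa$, and there only in the rows of $e$. The resulting determinant is block diagonal, and its blocks at the origin are invertible by assumption. Hence $D_v\not\equiv0$.

The functions on the back edges of $v$ involve no later vertex. The full Jacobian therefore has a maximal minor equal to $\pm\prod_vD_v$, which is a nonzero analytic function. □

**Lemma 7.** *Let $H$ be a pattern with an orientation of out-degree at most $g$. Let $\Phi(z,z')$ be a scalar function, analytic near the origin, with $\Phi(z,0)=\Phi(0,z')=0$. If $\partial_z\partial_{z'}\Phi(0,0)$ has rank at least $4g$, then $(\Phi(z_i,z_j))_{ij\in H}$ has regular zeros arbitrarily near the origin.*

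*Proof.* First let $\Phi$ be the standard inner product on $\mathbb R^{4g}$. Order the vertices so that each has at most $2g$ back edges. Choose each $z_v$ orthogonal to the vectors of its earlier neighbors, and outside the span of every set of at most $2g-1$ earlier vectors. This is possible because the orthogonal complement has dimension at least $2g$. Any $2g$ or fewer chosen vectors are then independent. We obtain a zero whose Jacobian is block triangular with surjective diagonal blocks.

A bilinear form of rank at least $4g$ reduces to this case by restriction to suitable subspaces. In general, $\eta^{-2}\Phi(\eta z,\eta z')$ extends analytically to $\eta=0$, where it is such a form. By the implicit function theorem, the regular zero persists for small $\eta\ne0$. Multiplying it by $\eta$ proves the claim. □

**Lemma 8.** *Let $\theta$ be a regular zero of $Z$, and let $(Z,w_1),\dots,(Z,w_N)$ be submersions at $\theta$. For any nonzero polynomials $Q_1,\dots,Q_N$, there are regular zeros of $Z$ arbitrarily near $\theta$ at which all $Q_n(w_n)$ are nonzero.*

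*Proof.* Near $\theta$, the set $Z^{-1}(0)$ is a manifold on which each $w_n$ is a submersion, hence an open map. Each condition $Q_n(w_n)\ne0$ is therefore open and dense there. □

*Proof of Theorem 2.* The argument has six steps.

1. Choose base shifts at which the required minors are nonzero.
2. Obtain the weighted model (2) as a limit of MMF.
3. Split its differential into blocks.
4. Treat the blocks that involve only channel labels.
5. Treat the remaining blocks.
6. Transfer the resulting regular zero to MMF.

**Step 1: Base shifts.** For $\sigma,\tau\in\mathbb R^K$ and an ordered pair $\rho=(r,\bar r)$ of distinct channels, put

$$c_r=G_r(\sigma,\tau),\qquad \gamma_{kr}=a'_{kr}(\sigma_k)b'_{kr}(\tau_k),\qquad \lambda_{k\rho}=\frac{\gamma_{kr}}{c_r}-\frac{\gamma_{k\bar r}}{c_{\bar r}}.$$

We claim that almost every $(\sigma,\tau)$ has the following properties.

- **(B1)** All $c_r$ are nonzero. All square submatrices of $[\gamma_{kr}]$, $[a'_{kr}(\sigma_k)b_{kr}(\tau_k)]$ and $[a_{kr}(\sigma_k)b'_{kr}(\tau_k)]$ are invertible.
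- **(B2)** For $n\le2g$, any $n$ masks and any $n$ disjoint pairs give an invertible matrix $[\lambda_{k\rho}]$.

The minors of $\gamma$ are nonzero analytic functions by (A2). Differentiating a minor of the second matrix once in each of its $\tau_k$ gives a minor of $\gamma$, so it too is a nonzero function. The third matrix is symmetric to the second. Also $\partial c_r/\partial\sigma_k\not\equiv0$. This proves (B1).

For (B2), fix a minor and start at a point satisfying (B1). Since $K\ge6g$, we can vary $\sigma_k$ for $2n$ masks not used in that minor. This leaves the relevant $\gamma_{kr}$ fixed and, by (B1), moves the $2n$ relevant $c_r$ through an open set. The minor is a polynomial in the numbers $1/c_r$. The coefficient of the product over the first members of the pairs is a nonzero minor of $\gamma$. Thus the minor is not identically zero, and clearing denominators proves the claim.

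Fix such $\sigma,\tau$. We will use the identity

$$G_r(s,t)=G_r(s,\tau)+G_r(\sigma,t)-c_r+\sum_k\big(a_{kr}(s_k)-a_{kr}(\sigma_k)\big)\big(b_{kr}(t_k)-b_{kr}(\tau_k)\big).\tag{3}$$

**Step 2: The limit model.** Reserve $R_0$ channels. Arrange them in disjoint ordered pairs, forming three families with

$$|\mathcal P_0|=4g,\qquad|\mathcal P_1|=4g^2+2g,\qquad|\mathcal P'|=2g^2.$$

Put $\mathcal P=\mathcal P_0\cup\mathcal P_1$. Reserve $K_0$ masks, forming disjoint sets with

$$|\mathcal A_0|=4g+4,\qquad|\mathcal A_1|=4g^2+2g,\qquad|\mathcal D|=2|\mathcal P|,\qquad|\mathcal D'|=2|\mathcal P'|.$$

Put $\mathcal A=\mathcal A_0\cup\mathcal A_1$.

The hypotheses give $\lfloor(K-K_0)/g\rfloor+\lfloor(R-R_0)/g\rfloor\ge m$. We can therefore give the classes disjoint label sets $L_1,\dots,L_m$, each consisting of $g$ unreserved channels or of $g$ unreserved masks. We speak of *R-classes* in the first case and *K-classes* in the second, and likewise of R-rows, K-columns, and so on. Let $L$ be the set of all labels and $L^K$ the set of mask labels.

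The variable $\theta$ of the limit model consists of:

- $x_i,y_j\in\mathbb R^L$ for all rows and columns;
- a small $z_v\in\mathbb R^{\mathcal A}$ for each R-vertex, with $z_v=0$ for K-vertices;
- $p_i\in\mathbb R^{\mathcal P}$ for all rows, and $q_j\in\mathbb R^{\mathcal P}$ for K-columns;
- $p'_i\in\mathbb R^{\mathcal P'}$ for K-rows, and $q'_j\in\mathbb R^{\mathcal P'}$ for R-columns.

Vectors indexed by masks are extended by zero to $\mathbb R^K$. For a row $i$ and a column $j$, put

$$c_r^{(i)}=G_r(\sigma+z_i,\tau),\qquad c_r^{(j)}=G_r(\sigma,\tau+z_j).$$

Define $\lambda^{(v)}$ as $\lambda$ with $c^{(v)}$ in place of $c$. We keep all $z_v$ so small that $c_r^{(v)}\ne0$ and (B2) holds for $\lambda^{(v)}$.

Define $F(\theta)\in\mathbb R^E$ by (2). For a channel label $r$, the weight is $W_r^{ij}=G_r(\sigma+z_i,\tau+z_j)$. For a mask label $k$, it is

$$W_k^{ij}=\begin{cases}\sum_{\rho\in\mathcal P}\lambda^{(i)}_{k\rho}\,p_{i\rho}q_{j\rho}&\text{if $j$ is a K-column},\\[2pt] \sum_{\rho\in\mathcal P'}\lambda^{(j)}_{k\rho}\,p'_{i\rho}q'_{j\rho}&\text{if $i$ is a K-row and $j$ an R-column},\\[2pt] 0&\text{otherwise.}\end{cases}$$

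*Claim.* Near any $\theta^*$ there is a family $F_\delta(\theta)$, jointly analytic near $(\delta,\theta)=(0,\theta^*)$, such that $F_0=F$ and every value of $F_\delta$ with $\delta\ne0$ is an MMF output on $E$.

To prove this, take the shifts

$$s_i=\sigma+z_i+\delta\,x_i|_{L^K}+e_i,\qquad t_j=\tau+z_j+\delta\,y_j|_{L^K}+e_j,$$

with the following corrections $e_v$.

- For an R-vertex, $e_v=0$.
- For a K-column, $e_j\in\mathbb R^{\mathcal D}$ solves $G_r(\sigma,t_j)=c_r$ for all channels $r$ in the pairs of $\mathcal P$.
- For a K-row, $e_i\in\mathbb R^{\mathcal D'}$ solves $G_r(s_i,\tau)=c_r$ for all channels $r$ in the pairs of $\mathcal P'$.

By (B1) and the implicit function theorem, these corrections exist, are analytic, and vanish at $\delta=0$.

On a label channel $r$, set $U_{ir}=x_{ir}$ and $V_{jr}=y_{jr}$. Its contribution to (1) is analytic and equals $x_{ir}y_{jr}W_r^{ij}$ at $\delta=0$.

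On a pair $\rho=(r,\bar r)\in\mathcal P$, set $V_{jr}=V_{j\bar r}=0$ for R-columns. For all rows and all K-columns, set

$$U_{ir}=\frac{p_{i\rho}}{G_r(s_i,\tau)},\qquad U_{i\bar r}=\frac{p_{i\rho}}{G_{\bar r}(s_i,\tau)},\qquad V_{jr}=-V_{j\bar r}=\frac{q_{j\rho}}{\delta^2}.$$

Only label masks are displaced from the base by both a row and a K-column. For such $i,j$, identity (3) gives

$$G_r(s_i,t_j)=G_r(s_i,\tau)+\delta^2\sum_{k\in L^K}\gamma_{kr}x_{ik}y_{jk}+O(\delta^3),$$

and likewise for $\bar r$. The remainder is $\delta^3$ times an analytic function. The terms of order $\delta^{-2}$ in the two channels cancel exactly. The contribution of the pair thus extends analytically to $\delta=0$, with value

$$p_{i\rho}q_{j\rho}\sum_{k\in L^K}\lambda^{(i)}_{k\rho}x_{ik}y_{jk}.$$

On a pair $\rho=(r,\bar r)\in\mathcal P'$, set the factors of R-rows and K-columns to zero. For K-rows and R-columns, set

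$$U_{ir}=-U_{i\bar r}=\frac{p'_{i\rho}}{\delta^2},\qquad V_{jr}=\frac{q'_{j\rho}}{G_r(\sigma,t_j)},\qquad V_{j\bar r}=\frac{q'_{j\rho}}{G_{\bar r}(\sigma,t_j)}.$$

The same computation, with rows and columns exchanged, gives the second case of $W_k^{ij}$. Setting all remaining channels to zero proves the claim.

**Step 3: Block structure.** For a vertex in class $\alpha$, call the coordinates of $x_i$ or $y_j$ in $L_\alpha$ its *own* coordinates, and call the others *foreign*. We seek a regular zero of $F$ with all foreign coordinates zero.

At such a point, $F$ vanishes on every block $E_{\alpha\beta}$ with $\alpha\ne\beta$. Its differential on that block is

$$\dot F_{ij}=\langle\dot x_i|_{L_\beta},\,\xi^{ij}\rangle+\langle\zeta^{ij},\,\dot y_j|_{L_\alpha}\rangle,\tag{4}$$

where

$$\xi^{ij}=(y_{j\ell}W_\ell^{ij})_{\ell\in L_\beta},\qquad\zeta^{ij}=(x_{i\ell}W_\ell^{ij})_{\ell\in L_\alpha}.$$

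Different blocks use disjoint sets of foreign coordinates in (4). No foreign coordinate affects a diagonal block $E_{\alpha\alpha}$ to first order.

With the foreign coordinates set to zero, let $Z$ be the restriction of $F$ to the diagonal blocks of R-classes, and let $Z'$ be its restriction to those of K-classes. The map $Z$ involves only the own coordinates and the $z_v$ of R-vertices. The map $Z'$ involves only variables of K-vertices. Hence it suffices to find regular zeros of $Z$ and $Z'$ at which every map (4) is onto.

Let $Q_{\alpha\beta}(\xi,\zeta)$ be the Gram determinant of the rows of (4). This polynomial is nonzero exactly when (4) is onto. It has the following property.

> $(*)$ Suppose that $\zeta^{ij}=\zeta_i$ depends only on $i$, and that any $g$ or fewer of the $\zeta_i$ are independent. Then $Q_{\alpha\beta}(\cdot,\zeta)$ is a nonzero polynomial. The same holds with rows and columns exchanged.

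Indeed, use the orientation of $E_{\alpha\beta}$. Set $\xi^{ij}=0$ on edges leaving columns, and assign distinct unit vectors to the edges leaving each row. Then $\dot y$ can produce any values on the edges leaving columns. After that, $\dot x$ can adjust the remaining edges freely without changing those values. This proves $(*)$, and in particular $Q_{\alpha\beta}\not\equiv0$.

**Step 4: Blocks between R-classes.** In this step the variables are the own coordinates $x,y$ and the displacements $z$ of the R-vertices. For own labels $\ell$, put

$$\tilde x_{i\ell}=c_\ell^{(i)}x_{i\ell},\qquad\tilde y_{j\ell}=c_\ell^{(j)}y_{j\ell}.$$

*An initial zero.* In each R-class $\alpha$, choose a pair $\rho=(r,\bar r)$ of labels, which is possible since $g\ge2$. Give each row the coordinates $(1/c_r,1/c_{\bar r})$ on this pair, and give each column $(1,-1)$. Set the other own coordinates to zero, and set $z_v|_{\mathcal A_1}=0$. On $E_{\alpha\alpha}$ we then have $Z_{ij}=\Phi(z_i,z_j)$, where

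$$\Phi(z,z')=\frac{G_r(\sigma+z,\tau+z')}{c_r}-\frac{G_{\bar r}(\sigma+z,\tau+z')}{c_{\bar r}}.$$

Restrict the row and column displacements, respectively, to

$$M=\{z\in\mathbb R^{\mathcal A_0}:G_\ell(\sigma+z,\tau)=c_\ell\text{ for }\ell=r,\bar r\},$$
$$M'=\{z'\in\mathbb R^{\mathcal A_0}:G_\ell(\sigma,\tau+z')=c_\ell\text{ for }\ell=r,\bar r\}.$$

By (B1), these are analytic manifolds of codimension two near $0$. On $M\times M'$, the function $\Phi$ vanishes when either argument is $0$. Its mixed Hessian at the origin is the restriction of the invertible form $\operatorname{diag}(\lambda_{k\rho})_{k\in\mathcal A_0}$ to the two tangent spaces. It therefore has rank at least $|\mathcal A_0|-4=4g$.

Apply Lemma 7 in local coordinates for each class. We obtain a zero $\theta_0$ of $Z$, with $z$ as small as required, at which the differential is already onto along directions tangent to the manifolds $M,M'$. These directions fix $x$, $y$ and $z|_{\mathcal A_1}$. They also fix $\tilde x$ and $\tilde y$, because the only nonzero own coordinates have labels $r,\bar r$. Consequently, both

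$$(Z,\,x,\,y,\,z|_{\mathcal A_1})\qquad\text{and}\qquad(Z,\,\tilde x,\,\tilde y)\tag{5}$$

are submersions at $\theta_0$, and hence near it.

*Making the weights independent.* By the first submersion, any sufficiently small change of $x$, $y$ and $z|_{\mathcal A_1}$ is realized at a nearby zero of $Z$. First choose $x,y$ with all own coordinates nonzero. Keep the change so small that, on every diagonal edge, the mixed derivatives

$$\sum_{\ell\in L_\alpha}x_{i\ell}y_{j\ell}\gamma_{k\ell}\qquad(k\in\mathcal A_1)$$

remain nonzero. At $\theta_0$ they equal $\lambda_{k\rho}$.

For distinct R-classes $\alpha,\beta$, apply Lemma 6 in the variables $z|_{\mathcal A_1}$ to the union of $E_{\alpha\beta}$ and all diagonal R-blocks. A diagonal edge carries the single function $Z_{ij}$. An edge of $E_{\alpha\beta}$ carries the $2g$ weights $W_\ell^{ij}$ with $\ell\in L_\alpha\cup L_\beta$. The mixed derivatives of these weights form a submatrix of $\gamma^\top$, so (B1) gives the required minors. The edges leaving any vertex carry at most $2g^2+g=|\mathcal A_1|/2$ functions. The coordinates in $\mathcal A_0$ contribute only additive constants.

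Choose a small $z|_{\mathcal A_1}$ in the intersection of the resulting dense open sets, and take a corresponding nearby zero of $Z$. Since the own coordinates are nonzero, $(Z,\xi,\zeta)$ is a submersion there for each such block. The second map in (5) is still a submersion. Lemma 8 now gives a regular zero of $Z$ at which:

- $Q_{\alpha\beta}\ne0$ for all distinct R-classes $\alpha,\beta$;
- within each R-class, any $g$ or fewer of the vectors $\tilde x_i$ are independent, and likewise for the $\tilde y_j$.

Fix these values of the variables of this step.

**Step 5: Blocks involving a K-class.** For vertices of a K-class $\alpha$ and $k\in L_\alpha$, set $x_{ik}=1$ and $y_{jk}=\eta_k$. Choose nonzero numbers $\eta_k$ such that

$$\mu_{\alpha\rho}=\sum_{k\in L_\alpha}\eta_k\lambda_{k\rho}\ne0\qquad\text{for all }\rho\in\mathcal P.$$

This is possible by (B2). On $E_{\alpha\alpha}$ we have

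$$Z'_{ij}=\sum_{\rho\in\mathcal P}\mu_{\alpha\rho}\,p_{i\rho}q_{j\rho}.$$

Set the $\mathcal P_1$-coordinates to zero. Lemma 7 gives a zero of $Z'$ that is regular in the $\mathcal P_0$-coordinates alone. Hence any sufficiently small values of the $\mathcal P_1$-coordinates, and any values of $p',q'$, occur at a regular zero of $Z'$.

We choose these values by Lemma 6, applied to each remaining off-diagonal block as follows.

- If $\beta$ is a K-class, use the $\mathcal P_1$-coordinates on the union of $E_{\alpha\beta}$ and all diagonal K-blocks. A diagonal edge carries $Z'_{ij}$, whose mixed derivatives are the nonzero numbers $\mu$ above. An edge of $E_{\alpha\beta}$ carries $W_k^{ij}$ for the mask labels $k\in L_\alpha\cup L_\beta$, and (B2) for $\lambda^{(i)}$ gives the required minors. The edges leaving any vertex carry at most $2g^2+g=|\mathcal P_1|/2$ functions.
- If $\alpha$ is a K-class and $\beta$ is an R-class, use $p',q'$ on $E_{\alpha\beta}$. Each edge carries $W_k^{ij}$ for $k\in L_\alpha$, and (B2) for $\lambda^{(j)}$ gives the required minors. The edges leaving any vertex carry at most $g^2=|\mathcal P'|/2$ functions. The map $Z'$ does not involve these variables.

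We obtain one regular zero of $Z'$ at which, for each of these blocks, $Z'$ and the listed weights jointly form a submersion.

It remains to check that $Q_{\alpha\beta}$ is a nonzero polynomial in the listed weights. If both classes are K-classes, those weights are all the entries of $\xi$ and $\zeta$, up to nonzero factors. If $\alpha$ is an R-class, they are the entries of $\xi$ up to nonzero factors, while $\zeta^{ij}=\tilde x_i$ because $z_j=0$. Step 4 and $(*)$ then apply. If $\beta$ is an R-class, then $\xi^{ij}=\tilde y_j$ and the symmetric argument applies.

By Lemma 8, there is a regular zero of $Z'$ at which all these $Q_{\alpha\beta}$ are nonzero. The choices in this step do not affect $Z$ or the blocks treated in Step 4. By Step 3, we have found a regular zero $\theta^*$ of $F$.

**Step 6: Return to MMF.** By the claim in Step 2 and the implicit function theorem, $F_\delta$ has a regular zero near $\theta^*$ for some $\delta\ne0$. The image of $F_\delta$ contains a neighborhood of $0\in\mathbb R^E$ and consists of MMF outputs on $E$. Rescaling $U$ gives all of $\mathbb R^E$. □

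## C Remaining Proofs

*Proof of Proposition 3.* Condition (A1) is clear. For (A2), put $t_k=s_k$ and $\psi=(f')^2$. Up to nonzero row factors, the matrix has entries $\psi\big(\frac kK(r-s_k)\big)$.

Suppose first that $f'\in L^2$. Then $\psi$ is integrable, and its Fourier transform is nonzero near $0$. A linear relation among distinct translates of $\psi$ gives an exponential sum that vanishes on an interval, so the relation is trivial. Hence the values of row $k$, as $s_k$ varies, span $\mathbb R^P$. Choosing the rows one at a time gives an invertible matrix.

For $f=\sin$, we have $\psi(x)=(1+\cos2x)/2$. The determinant is a Laurent polynomial in the independently varying quantities $e^{-2\mathrm iks_k/K}$, $k\in S$. The coefficient of their product is

$$4^{-|S|}\det[\omega^{kr}]_{k\in S,\,r\in P},\qquad\omega=e^{2\mathrm i/K}.$$

The last determinant is an integer polynomial in $\omega$. It is a nonzero polynomial, because the rearrangement inequality shows that exactly one permutation gives the highest degree. By Lindemann's theorem [4], the exponential of a nonzero algebraic number is transcendental. Thus $\omega$ is not a root, and the coefficient is nonzero. □

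*Proof of Corollary 4.* The upper bound counts entries and parameters. For the lower bound, we may assume $K+R\ge179$. Put $m=\lfloor(K+R-177)/2\rfloor$. If $n\le4m$, the full pattern has an $(m,2)$-splitting.

If $n>4m$, form $m$ classes, each with at least four rows and four columns. In each block, select a $4\times4$ subpattern and orient it with all out-degrees equal to two. Add two edges from every other vertex of the block to this subpattern. The union of these edges has an $(m,2)$-splitting, and its size is $2n\cdot2m\ge2n(K+R-178)$.

In either case, Theorem 2 shows that MMF interpolates the chosen pattern. By Sard's theorem, the differential restricted to that pattern is onto at some point. □

*Proof of Proposition 5.* The output $\widehat X_{ij}$ is the inner product of the feature vectors $(U_{ir}a_{kr}(s_{ik}))_{k,r}$ and $(V_{jr}b_{kr}(t_{jk}))_{k,r}$. A linear relation among the row features splits, channel by channel, into identities $\sum_k\kappa_ka_{kr}(s_k)\equiv0$. The $s_k$ vary independently, so each summand is constant. The hypothesis then forces every $\kappa_k$ to vanish. Hence the row feature vectors span $\mathbb R^{KR}$, and so do the column feature vectors.

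For $n\le\min\{I,J,KR\}$, choose $n$ independent row feature vectors. Pairing with them maps $\mathbb R^{KR}$ onto $\mathbb R^n$, so some $n$ column feature vectors have independent images. Each minor of order $n$ is therefore a nonzero analytic function of the parameters, and vanishes only on a null set. □
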